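\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\bX}{\bar X}
\newcommand{\cX}{\check X}
\newcommand{\hX}{\hat X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Non-Smooth Distributed Spatial Filtering with Network-Wide Constraints: Sharp Conditions and Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-smooth Distributed Adaptive Signal Fusion (NS-DASF) algorithm computes a spatial filter in a sensor network from compressed signals. Hovine and Bertrand proved that it converges to the stationary set when each constraint involves a single node, under a constraint qualification and two well-posedness assumptions. We show that the qualification is unnecessary, and that a random updating order makes both well-posedness assumptions unnecessary as well. We then extend the theorem to constraints that couple the nodes, which covers principal component analysis and minimum variance beamforming with node selection. Among finite convex regularizers, this extension holds exactly for those that are differentiable under mixing of the filter outputs. Finally, we determine the rate of convergence on strongly convex problems. It is linear if the order is random or the network is fully connected. With round-robin updates in a multi-hop network, the worst-case excess cost after $i$ iterations is of order $1/i$, and this rate is attained on a ring of five nodes.
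\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{adio} transmission accounts for much of the energy spent by a wireless sensor network. When the task is to compute a spatial filter, this cost can be reduced in two ways: the nodes can send compressed signals instead of raw ones, and the nodes that contribute little can be switched off. The second option leads to non-smooth optimization problems, since nodes are usually selected through a sparsity-inducing penalty.

The Distributed Adaptive Signal Fusion (DASF) algorithm \cite{part1,part2} follows the first option for smooth problems. The nodes take turns solving a compressed copy of the network-wide problem. Hovine and Bertrand \cite{source}, building on \cite{icassp}, added a convex non-smooth term and called the result NS-DASF. Their main theorem states that the iterates converge to the set of stationary points. Besides compactness, it requires that
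\begin{itemize}
\item the constraints and the non-smooth term be separable across the nodes,
\item the solutions of each local problem share one column space, and the feasible set vary continuously with the data,
\item the compressed gradients of the active constraints in each branch of the network be linearly independent.
\end{itemize}
Their later work \cite{inexact} treats inexact local solvers with a sufficient decrease property. For these solvers it removes the well-posedness requirements, allows non-convex regularizers and bounds the convergence rate. It still requires separability whenever the problem is non-smooth.

These conditions exclude several standard filters. The orthogonality constraint of principal component analysis (PCA) and the distortionless constraint of linearly constrained minimum variance (LCMV) beamforming involve all the nodes, so neither can be combined with node selection. The independence condition allows at most $Q^2$ active constraints per branch, where $Q$ is the number of filter outputs. It therefore fails for the SUMCORR example of \cite{source} in every network that is not fully connected, because two nodes already carry $Q(Q+1)$ constraints. In addition, the simulations of \cite{source} suggest a linear rate, for which we know of no proof.

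We improve the theorem of \cite{source} in three directions. First, we remove its constraint qualification. We also remove its well-posedness assumptions, without changing the local solver, when the order is random, when the problem is strongly convex, and when it is convex and the network is fully connected. Second, we allow constraints and non-smooth terms that couple the nodes, under two conditions that we show cannot be dropped. Third, we prove linear convergence on strongly convex problems for random orders and for fully-connected networks. For round-robin updates in general networks, we show that the worst-case rate is $\Theta(1/i)$.

The proofs rest on one inequality (Lemma~\ref{lem:split}), which splits any small feasible change of the network-wide filter into one feasible local update per node. Several ingredients are borrowed. Optimality of fixed points under coupled constraints is proved for smooth DASF in \cite{part2} by comparing the multipliers of the local problems, and our condition (R2) comes from that argument. Decompositions into feasible pieces are used for linearly constrained coordinate descent in \cite{tsengyun,necoara}; see \cite{yuan} for block methods with nonlinear constraints. Our treatment of random orders follows randomized coordinate descent \cite{richtarik}. We measure stationarity through proximal points as in \cite{davis}, and obtain convergence to a single point by the {\L}ojasiewicz argument of \cite{abrs,bst}.

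Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:conv} contains the analysis and ends with the main theorem. Section~\ref{sec:sharp} gives the matching counterexamples, and Section~\ref{sec:disc} discusses what remains open.

\section{Problem Statement}
\label{sec:problem}

A connected network has nodes $\mc K=\{1,\dots,K\}$, with $K\ge2$. Node $k$ observes an $M_k$-channel signal $\mathbf y_k$ and holds the block $X_k\in\R^{M_k\times Q}$ of a filter $X\in\R^{M\times Q}$. The filter is applied to the stacked signal $\mathbf y$. As in \cite{source}, the signal statistics are taken to be constant and exactly estimated. Norms and inner products are Euclidean or Frobenius.

\subsection{Scope of the Original NS-DASF Framework}

The problems considered in \cite{source} have the form
\begin{equation}
\label{eq:old}
\min_X\ f(X)+\sum_k\gamma_k(X_k^\top A_k)\quad\text{s.t. } X_k\in\mc X_k\ \ \forall k.
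\end{equation}
Here $f(X)=\varphi(X^\top\mathbf y,X^\top B)$ is smooth, each $\gamma_k$ is finite and convex, and each closed set $\mc X_k$ is described by smooth constraints on the output of node $k$.

\subsection{Extended Scope}

We study the minimization of
\begin{equation}
\label{eq:new}
L(X)\triangleq f(X)+\sum_k g_k(X_k)+\psi(h(X)),
\end{equation}
where $g_k$ and $\psi$ may be non-convex and may take the value $+\infty$. We write $g(X)=\sum_kg_k(X_k)$. The map $h$ collects $J$ smooth \emph{coupling functions} $h_j(X)=\eta_j(X^\top\mathbf y,X^\top D_j)$.

Problem \eqref{eq:old} is the case $J=0$, with the indicator function of $\mc X_k$ included in $g_k$. If $\psi$ is an indicator function, we obtain network-wide equality and inequality constraints. Other choices of $\psi$ give non-separable costs such as $\max_jh_j(X)$. Two typical instances are
\begin{align}
\min_{X^\top RX=I}\ &-\mathbb E\|X^\top\mathbf y\|^2+\alpha\textstyle\sum_k\|X_k\|,\label{eq:pca}\\
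\min_{X^\top B=\Theta}\ &\mathbb E\|X^\top\mathbf y\|^2+\alpha\textstyle\sum_k\|X_k\|,\label{eq:lcmv}
\end{align}
with $\alpha\ge0$, $R\succ0$ and $\Theta$ of full column rank. They add node selection to PCA or Max-SNR filtering, and to LCMV beamforming.

The Fr\'echet subdifferential $\hat\partial L(X)$ at $X\in\dom L$ is the set of all $G$ with $L(Y)\ge L(X)+\ip{G}{Y-X}-o(\|Y-X\|)$. We call $X$ \emph{stationary} if $0\in\hat\partial L(X)$. For \eqref{eq:old}, this implies the stationarity condition of \cite{source}, by the sum rule \cite[Cor.~10.9]{rw}.

\section{The Non-Smooth DASF Algorithm}
\label{sec:alg}

At iteration $i$, an updating node $q=q^i$ and a spanning tree rooted at $q$ are chosen. Removing $q$ from the tree partitions the other nodes into a set $\mc P$ of \emph{branches}. In a fully-connected network every branch is a single node. We write $X_{\mc B}$ for the stack of the blocks $X_k$ with $k\in\mc B$.

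\paragraph*{(i) Data aggregation} Node $q$ receives the signal $\sum_{k\in\mc B}X_k^{i\top}\mathbf y_k$ from each branch $\mc B$, together with the compressed problem parameters \cite{source}. The coupling functions are evaluated from these signals, as in smooth DASF \cite{part1}.

\paragraph*{(ii) Local solution} A \emph{local move} $\xi$ consists of a matrix $\xi_q\in\R^{M_q\times Q}$ and one matrix $\xi_{\mc B}\in\R^{Q\times Q}$ per branch. It acts by
\[
(X\oplus\xi)_q=X_q+\xi_q,\qquad (X\oplus\xi)_{\mc B}=X_{\mc B}(I+\xi_{\mc B}).
\]
The points $X\oplus\xi$ form a linear subspace $\mc S_q(X)$. For a fixed $\tau\ge0$, node $q$ selects any
\begin{equation}
\label{eq:local}
\xi^i\in\argmin_\xi\ L(X^i\oplus\xi)+\tau\|\xi\|^2 .
\end{equation}

\paragraph*{(iii) Parameters update} The nodes set $X^{i+1}=X^i\oplus\xi^i$.

\smallskip
The choice $\tau=0$ is the algorithm of \cite{source}. A positive $\tau$ gives the regularized exact solver of \cite{inexact}. We assume that $X^0$ is feasible, which amounts to discarding the first iteration.

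The order is \emph{cyclic} if, for some $T$, every node updates during any $T$ consecutive iterations. This includes the round-robin order of the algorithms in \cite{source}. The order is \emph{random} if, for some $\pi>0$, every node is selected at every iteration with conditional probability at least $\pi$ given the past. In that case the choices of trees and minimizers are assumed measurable.

The trees may change over time. A \emph{routing} assigns to each node $q$ one of the partitions $\mc P_q$ that it may use. There are finitely many routings, and we omit the partition from the notation when it is clear.

\section{Convergence and Optimality}
\label{sec:conv}

\subsection{Notation and Proof Outline}

The following assumption is in force throughout.

\begin{assumption}[Compactness]
\label{ass:basic}
The maps $f$ and $h$ are continuously differentiable, $g_k$ and $\psi$ are lower semicontinuous with values in $\R\cup\{+\infty\}$, and $\mc L\triangleq\{X\mid L(X)\le L(X^0)\}$ is bounded.
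\end{assumption}

The set $\mc L$ is then compact, $L$ attains its minimum $L^\star$, and \eqref{eq:local} has a solution. We write $e_i=L(X^i)-L^\star$ for the excess cost. The decrease available to node $q$ at $X\in\dom L$ is
\[
\Delta_q(X)\triangleq L(X)-\inf_\xi\big\{L(X\oplus\xi)+\tau\|\xi\|^2\big\}\ge0 .
\]
We call $X$ a \emph{fixed point} if, for some routing, $\Delta_q(X)=0$ for all $q$. For a cyclic order we set
\[
\delta_i=L(X^i)-L(X^{i+T}),\qquad s_i=\sum_{j=i}^{i+T-1}\|X^{j+1}-X^j\| .
\]
For a random order we set $s_i=0$, and let $\delta_i$ be the minimum of $\sum_q\Delta_q(X^i)$ over all routings. The letter $C$ denotes deterministic constants that do not depend on $i$ and may change from line to line.

\begin{proposition}[Summable decrease]
\label{prop:dec}
The sequence $L(X^i)$ is non-increasing. We have $\sum_i\delta_i\le Te_0$ for a cyclic order, and $\mathbb E\sum_i\delta_i\le e_0/\pi$ for a random order. If $\tau>0$ or $L$ is strongly convex, then $s_i^2\le C\delta_i$.
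\end{proposition}
\begin{proof}
By \eqref{eq:local},
\begin{equation}
\label{eq:dec}
L(X^i)-L(X^{i+1})=\Delta_{q^i}(X^i)+\tau\|\xi^i\|^2 .
\end{equation}
For a random order this gives
\begin{equation}
\label{eq:rand}
\mathbb E[e_i-e_{i+1}\mid\text{past}]\ge\pi\delta_i .
\end{equation}
Both sums now telescope. If $\tau>0$, the last claim follows from \eqref{eq:dec}, because $\|X^{i+1}-X^i\|\le C\|\xi^i\|$ on the bounded set $\mc L$. If $\tau=0$ and $L$ is $\mu$-strongly convex, then $X^{i+1}$ minimizes $L$ on a subspace containing $X^i$. Hence $e_i-e_{i+1}\ge\frac\mu2\|X^{i+1}-X^i\|^2$.
\end{proof}

It remains to show that a small $\delta_i$ forces $X^i$ to be nearly stationary. We first define the points near which this is true. We then bound the decrease available to a centralized method by the sum of the $\Delta_q$, and deduce convergence and rates from this bound.

\subsection{Regular Points}

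When node $q$ changes its own block, it generally violates the coupled constraints. It can restore them by mixing the outputs of the nodes, that is, by replacing $X_k$ with $X_k(I+W_k)$. We require that such corrections have a smooth cost, and that there are enough of them.

In all statements local to a point $\bX$, we delete the components of $h$ on which $\psi$ does not depend near $h(\bX)$, such as inactive inequality constraints. The number $J$ then counts the remaining components. A \emph{modulus} is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$.

\begin{definition}
\label{def:reg}
A point $\bX\in\dom L$ is \emph{regular} if there are subspaces $\mc W_k\subseteq\R^{Q\times Q}$ with the following two properties.

\emph{(R1)} There are a modulus $\omega$ and matrix-valued maps $\Gamma_k$ such that, for all $U,U'\in\dom g_k$ near $\bX_k$ and all small $E\in\mc W_k$,
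\begin{gather*}
g_k(U(I+E))\le g_k(U)+\ip{\Gamma_k(U)}{E}+\|E\|\,\omega(\|E\|),\\
\|\Gamma_k(U)-\Gamma_k(U')\|\le\omega(\|U-U'\|).
\end{gather*}

\emph{(R2)} For every routing, if $\lambda^1,\dots,\lambda^K\in\R^J$ satisfy
\begin{equation}
\label{eq:agree}
\sum_{k\in\mc B}\sum_{j}(\lambda^q_j-\lambda^k_j)\,\bX_k^\top\nabla_kh_j(\bX)\ \perp\ \bigcap_{k\in\mc B}\mc W_k
\end{equation}
for all $q\in\mc K$ and $\mc B\in\mc P_q$, then $\lambda^1=\dots=\lambda^K$.

The point is \emph{Lipschitz regular} if, in addition, $\omega$ is linear and the derivatives of $f$ and $h$ are Lipschitz near $\bX$.
\end{definition}

Let $\mc W=\prod_k\mc W_k$. For $W\in\mc W$, we denote by $X\cdot W$ the filter with blocks $X_k(I+W_k)$. We let $H_k(X)$ be the derivative of $h$ with respect to $X_k$, and set
\[
\mc A_XW\triangleq\sum_kH_k(X)[X_kW_k].
\]

\begin{proposition}[Checking regularity]
\label{prop:check}
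\leavevmode
\begin{enumerate}
\item If $J=0$, every point of $\dom L$ is regular. It is Lipschitz regular if $\nabla f$ is locally Lipschitz.
\item (R1) holds with a linear modulus and $\mc W_k=\R^{Q\times Q}$ if $g_k(U)$ is a finite sum of terms $\|A^\top U\|$ and of functions of the column space of $U$, such as the number of non-zero rows. For the entrywise $\ell_1$ norm, it holds with a linear modulus when $\mc W_k$ is the space of diagonal matrices.
\item (R2) holds if all $\mc W_k$ equal one space $\mc W_0$ and $E\mapsto\mc A_{\bX}(E,\dots,E)$ maps $\mc W_0$ onto $\R^J$. In a fully-connected network, it suffices that $\mc A_{\bX}$ maps $\mc W$ onto $\R^J$.
\item Every feasible point of \eqref{eq:pca} and \eqref{eq:lcmv} is Lipschitz regular with $\mc W_k=\R^{Q\times Q}$, in every network.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:check}.
\end{proof}

For $\mc W_k=\R^{Q\times Q}$, the two tests in item~3 are Condition~1a of \cite{part2} and the fully-connected case of its Condition~1b. The penalties in the first sentence of item~2 can thus be added to a smooth problem without strengthening these tests.

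\subsection{Relationship between Local and Global Decrease}

Given a routing, let $\mc W^q$ be the set of $W\in\mc W$ whose components are equal within each branch of $q$. The component $W_q$ is free in $\mc W_q$. These are the corrections that node $q$ can apply.

\begin{lemma}[Restoring feasibility]
\label{lem:repair}
Let $\bX$ be regular, and fix a routing.
\begin{enumerate}
\item Let $X$ be near $\bX$, and let $u_1,\dots,u_K\in\R^J$ sum to zero. Then there are $W^q\in\mc W^q$ with $\sum_qW^q=0$, $\mc A_XW^q=u_q$ and $\|W^q\|\le C\max_k\|u_k\|$.
\item Let $U$ be near $\bX$, let $W\in\mc W^q$ be small, and let $z$ be near $h(\bX)$. Then there is $W'\in\mc W^q$ with $h(U\cdot W')=z$ and $\|W'-W\|\le C\|h(U\cdot W)-z\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

In a cyclic order, the nodes update at different iterates. The next lemma therefore gives each node $q$ its own starting point $X^{(q)}$.

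\begin{lemma}[Splitting a global step]
\label{lem:split}
Let $\bX$ be regular. There are $\rho>0$ and a modulus $\bar\omega$, linear if $\bX$ is Lipschitz regular, such that the following holds for every routing. Let $X,Y,X^{(1)},\dots,X^{(K)}\in\dom L$, $V\in\mc W$ and $p\in\mc K$ satisfy
\[
X_k=X^{(k)}_k(I+V_k)\ \ \forall k,\qquad h(X)=h(X^{(p)}).
\]
Set $r=\|Y-X\|+\|V\|+\max_q\|X^{(q)}-X\|$. If $\|X-\bX\|\le\rho$ and $r\le\rho$, then
\begin{equation}
\label{eq:split}
L(X)-L(Y)\le\sum_q\Delta_q(X^{(q)})+r\,\bar\omega(r).
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $O(\cdot)$ is uniform in all the points involved. The symbol $o(r)$ denotes a term bounded by $r$ times a modulus that does not depend on these points. Each such term is $O(r^2)$ in the Lipschitz regular case.

\emph{Step 1: construction of the local moves.} Let $D=Y-X$ and $H_k=H_k(X)$. Define
\[
u_p=\sum_{k\ne p}H_k[D_k],\qquad u_q=-H_q[D_q]\quad(q\ne p).
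\]
These vectors sum to zero. Lemma~\ref{lem:repair} gives $\hat W^q\in\mc W^q$ of size $O(r)$ with $\sum_q\hat W^q=0$ and $\mc A_X\hat W^q=u_q$. Let $\tilde W^q\in\mc W^q$ be obtained by subtracting $V_q$ from the $q$-th component of $\hat W^q$. Let $U^q$ be $X^{(q)}$ with its $q$-th block replaced by $Y_q$.

Since $X_q-X^{(q)}_q=X_qV_q+O(r^2)$, the $k$-th block of $U^q\cdot\tilde W^q-X^{(q)}$ equals
\begin{equation}
\label{eq:blocks}
\begin{cases}
D_q+X_q\hat W^q_q+O(r^2),&k=q,\\
X_k\hat W^q_k+O(r^2),&k\ne q.
\end{cases}
\end{equation}
Put $z_p=h(Y)$, and $z_q=h(X^{(q)})$ for $q\ne p$. Using $h(X^{(p)})=h(X)$, we obtain
\[
h(U^q\cdot\tilde W^q)=h(X^{(q)})+H_q[D_q]+u_q+o(r)=z_q+o(r).
\]
By the second part of Lemma~\ref{lem:repair}, there is $W^q=\tilde W^q+o(r)$ in $\mc W^q$ such that $Z^q\triangleq U^q\cdot W^q$ satisfies $h(Z^q)=z_q$ exactly. We have $Z^q=X^{(q)}\oplus\xi^{(q)}$ for a local move $\xi^{(q)}$ of node $q$, of size $O(r)$. Moreover, by \eqref{eq:blocks},
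\begin{equation}
\label{eq:sums}
V+\sum_qW^q=o(r),\qquad\sum_q(Z^q-X^{(q)})=D+o(r).
\end{equation}

\emph{Step 2: cost of the moves.} By the choice of the $z_q$,
\[
\sum_q\big[\psi(h(Z^q))-\psi(h(X^{(q)}))\big]=\psi(h(Y))-\psi(h(X)).
\]
By \eqref{eq:sums},
\begin{align*}
\sum_q\big[f(Z^q)-f(X^{(q)})\big]&=\ip{\nabla f(X)}{D}+o(r)\\
&=f(Y)-f(X)+o(r).
\end{align*}
Now fix $k$ and write $\Gamma=\Gamma_k(X_k)$, which is bounded. By (R1), for $q\ne k$,
\begin{align*}
g_k(Z^q_k)-g_k(X^{(q)}_k)&\le\ip{\Gamma}{W^q_k}+o(r),\\
g_k(Z^k_k)-g_k(Y_k)&\le\ip{\Gamma}{W^k_k}+o(r),\\
g_k(X_k)-g_k(X^{(k)}_k)&\le\ip{\Gamma}{V_k}+o(r).
\end{align*}
We add these $K+1$ inequalities. By \eqref{eq:sums}, the linear terms sum to $o(r)$, so
\[
\sum_q\big[g_k(Z^q_k)-g_k(X^{(q)}_k)\big]\le g_k(Y_k)-g_k(X_k)+o(r).
\]
Altogether,
\[
L(X)-L(Y)\le\sum_q\big[L(X^{(q)})-L(Z^q)\big]+o(r).
\]
The $q$-th term of the sum is at most $\Delta_q(X^{(q)})+\tau\|\xi^{(q)}\|^2$, which proves \eqref{eq:split}.
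\end{proof}

Taking $X=X^{(q)}=\bX$ and $V=0$ shows that \emph{every regular fixed point is stationary}. We now apply the lemma along the iterates.

\begin{lemma}
\label{lem:window}
Let $\bX$ be regular. There are $\rho,C>0$ and a modulus $\bar\omega$, linear if $\bX$ is Lipschitz regular, with the following property. If $\|X^i-\bX\|\le\rho$ and $s_i\le\rho$, then there is $\cX^i\in\dom L$ such that $\|\cX^i-X^i\|\le Cs_i$ and
\begin{equation}
\label{eq:window}
L(\cX^i)\le L(Y)+\delta_i+r\,\bar\omega(r),\quad r=\|Y-X^i\|+s_i,
\end{equation}
for all $Y$ with $\|Y-X^i\|\le\rho$.
\end{lemma}
\begin{proof}
For a random order, apply Lemma~\ref{lem:split} with $X=X^{(q)}=\cX^i=X^i$, with $V=0$, and with the routing that defines $\delta_i$.

For a cyclic order, let $X^{(q)}$ be the iterate at the first time $j\ge i$ with $q^j=q$, and let $\mc P_q$ be the partition used at that time. By \eqref{eq:dec}, $\sum_q\Delta_q(X^{(q)})\le\delta_i$. Let $p=q^i$, so that $X^{(p)}=X^i$. Define $\hX$ by
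\begin{equation}
\label{eq:hybrid}
\hX_k=X^{(k)}_k\quad\forall k.
\end{equation}
Then $\|\hX-X^i\|\le Cs_i$. Apply the second part of Lemma~\ref{lem:repair} with $U=\hX$, $W=0$ and $z=h(X^i)$. It gives $V\in\mc W$ with $\|V\|\le Cs_i$ such that $\cX^i\triangleq\hX\cdot V$ satisfies $h(\cX^i)=h(X^i)$. Together with (R1), this shows that $\cX^i\in\dom L$. Lemma~\ref{lem:split} with $X=\cX^i$ gives \eqref{eq:window}, after shrinking $\rho$ and replacing $\bar\omega(r)$ by $C\bar\omega(Cr)$.
\end{proof}

\subsection{Subsequential Convergence}

The next assumption is needed only in case (c) below.

\begin{assumption}[Well-posed local problems]
\label{ass:wp}
The function $L$ is continuous on its domain. For every node $q$ and every partition it may use, the map $Z\mapsto\mc S_q(Z)\cap\dom L$ is lower semicontinuous. For every $Z$, the minimizers of $L$ on this set share one column space.
\end{assumption}

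For problem \eqref{eq:old}, this is implied by Assumptions~1--3 of \cite{source}. Indeed, $\mc S_q(Z)\cap\dom L$ is the image of the feasible set of the compressed problem under a linear map that depends continuously on $Z$. We do not use upper semicontinuity, which can fail when a node is switched off.

\begin{proposition}[Subsequential convergence]
\label{prop:sub}
Every regular accumulation point of $(X^i)$ is stationary in each of the following cases:
\begin{enumerate}
\item[(a)] the order is random (the claim then holds almost surely);
\item[(b)] the order is cyclic and $X^{i+1}-X^i\to0$;
\item[(c)] the order is cyclic, $\tau=0$ and Assumption~\ref{ass:wp} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
In cases (a) and (b), we have $\delta_i\to0$ and $s_i\to0$, almost surely in case (a). Let $X^i$ tend to a regular point $\bX$ along a subsequence. Then $\cX^i\to\bX$ along the same subsequence. Fix $Y$ with $0<d<\rho/2$, where $d=\|Y-\bX\|$. Lower semicontinuity of $L$ and \eqref{eq:window} give $L(\bX)\le L(Y)+2d\,\bar\omega(2d)$. Hence $0\in\hat\partial L(\bX)$.

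In case (c), it suffices to show that every accumulation point $\bX$ is a fixed point. Pass to a subsequence along which $X^{i+a}\to\bX^a$ for $a=0,\dots,T$, with $\bX^0=\bX$. We may assume that the node and partition used at iteration $i+a$ depend only on $a$. By continuity, every $L(\bX^a)$ equals $\bar L\triangleq\lim_iL(X^i)$.

Fix $a<T$, and let $q$ be the corresponding node. Form $Z^i$ from $X^{i+a}$ by replacing each $X^{i+a}_{\mc B}$ with an orthonormal basis of its column space, padded with zero columns. Then $\mc S_q(Z^i)=\mc S_q(X^{i+a})$, and every $U$ in this subspace satisfies $U_{\mc B}=Z^i_{\mc B}Z^{i\top}_{\mc B}U_{\mc B}$. Along a further subsequence $Z^i\to\bar Z$. Passing to the limit in the last identity shows that $\bX^a$ and $\bX^{a+1}$ belong to $\mc S_q(\bar Z)$.

By Assumption~\ref{ass:wp}, any $U\in\mc S_q(\bar Z)\cap\dom L$ is a limit of points $U^i\in\mc S_q(X^{i+a})\cap\dom L$. Since $L(U^i)\ge L(X^{i+a+1})$, we get $L(U)\ge\bar L$. Thus $\bX^a$ and $\bX^{a+1}$ both minimize $L$ on $\mc S_q(\bar Z)$, and so they differ by an invertible right factor.

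By induction on $a$, we obtain $\mc S_q(\bX)=\mc S_q(\bX^a)\subseteq\mc S_q(\bar Z)$. Therefore $\Delta_q(\bX)=0$. Every node occurs for some $a<T$, so $\bX$ is a fixed point.
\end{proof}

\subsection{Convergence Rates}

\begin{assumption}[Setting for the rates]
\label{ass:rate}
Every point of $\mc L$ is Lipschitz regular. Either the order is random, or it is cyclic and at least one of the following holds: $\tau>0$, or $L$ is strongly convex.
\end{assumption}

Our strongest conclusions need one of three further conditions:
\begin{itemize}
\item[] (V1) the order is random;
\item[] (V2) the network is fully connected;
\item[] (V3) $\tau>0$, and Assumption~\ref{ass:rate} holds with all $\mc W_k=\R^{Q\times Q}$.
\end{itemize}

\begin{lemma}[Comparison with a centralized proximal step]
\label{lem:prox}
Under Assumption~\ref{ass:rate}, there is $\kappa>0$ such that any
\[
P^i\in\argmin_Y\ L(Y)+\kappa\|Y-X^i\|^2
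\]
satisfies $\|P^i-X^i\|^2\le C\delta_i$. If one of (V1)--(V3) holds, then also
\begin{equation}
\label{eq:value}
L(X^i)\le L(P^i)+C\delta_i .
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:dec}, $s_i^2\le C\delta_i$. We claim that there is a constant $C_0$ such that, for every $i$, some $\cX^i$ satisfies $\|\cX^i-X^i\|^2\le C_0\delta_i$ and
\begin{equation}
\label{eq:global}
L(\cX^i)\le L(Y)+C_0\|Y-X^i\|^2+C_0\delta_i\quad\forall Y.
\end{equation}
Cover $\mc L$ by finitely many of the balls given by Lemma~\ref{lem:window}, and let $\rho$ be their smallest radius. If $\delta_i$ is below a fixed threshold, then $s_i\le\rho$, and \eqref{eq:window} gives \eqref{eq:global} for $\|Y-X^i\|\le\rho$. Taking $Y=X^i$ shows that $L(\cX^i)\le L^\star+e_0+C\delta_i$. This covers all other $Y$ once $C_0\ge e_0/\rho^2$. If $\delta_i$ exceeds the threshold, take $\cX^i=X^i$ and enlarge $C_0$. The claim follows.

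Let $\kappa=2C_0$. The definition of $P^i$, followed by \eqref{eq:global} with $Y=P^i$, gives
\begin{align*}
L(P^i)+\kappa\|P^i-X^i\|^2&\le L(\cX^i)+C\delta_i\\
&\le L(P^i)+C_0\|P^i-X^i\|^2+C\delta_i .
\end{align*}
Hence $\|P^i-X^i\|^2\le C\delta_i$ and $L(\cX^i)\le L(P^i)+C\delta_i$.

To prove \eqref{eq:value}, it remains to arrange that $L(X^i)\le L(\cX^i)+C\delta_i$. This is trivial when $\cX^i=X^i$. We may therefore assume that the order is cyclic and that $\delta_i$ is small. Until node $k$ updates, its block is only multiplied on the right. Thus \eqref{eq:hybrid} satisfies
\begin{equation}
\label{eq:Pi}
\hX_k=X^i_k\Pi_k,
\end{equation}
where $\Pi_k$ is a product of at most $T$ matrices $I+\xi^j_{\mc B}$. If $\tau>0$, then \eqref{eq:dec} gives $\|\Pi_k-I\|\le C\sqrt{\delta_i}$.

Under (V2), the point $\cX^i$, whose blocks are $X^i_k\Pi_k(I+V_k)$, equals $X^i\oplus\xi$ for a local move $\xi$ of node $q^i$ with $\tau\|\xi\|^2\le C\delta_i$. Hence
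\[
L(X^i)-L(\cX^i)\le\Delta_{q^i}(X^i)+\tau\|\xi\|^2\le C\delta_i .
\]
Under (V3), Lemma~\ref{lem:split} applies directly with $X=X^i$ and $V_k=\Pi_k^{-1}-I$, and then $r\le\|Y-X^i\|+C\sqrt{\delta_i}$. The argument for \eqref{eq:global} therefore goes through with $\cX^i=X^i$.
\end{proof}

Note that $L(P^i)\le L(X^i)$ and that
\begin{equation}
\label{eq:G}
G^i\triangleq2\kappa(X^i-P^i)\in\hat\partial L(P^i),\qquad\|G^i\|^2\le C\delta_i .
\end{equation}
A small value of $\|P^i-X^i\|$ thus means that $X^i$ is close to a nearly stationary point of the network-wide problem.

\begin{proposition}[Strongly convex problems]
\label{prop:sc}
Let Assumption~\ref{ass:rate} hold, and let $L$ be strongly convex. Under one of (V1)--(V3), $e_i$ decreases geometrically (in expectation for a random order). For a cyclic order in any network, $e_i=O(1/i)$ if $L$ is Lipschitz on $\mc L$.
\end{proposition}
\begin{proof}
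Let $\mu$ be the strong convexity constant and $X^\star$ the minimizer. By \eqref{eq:G},
\[
L(P^i)-L^\star\le\frac{\|G^i\|^2}{2\mu},\qquad\|P^i-X^\star\|\le\frac{\|G^i\|}{\mu}.
\]
The first bound and \eqref{eq:value} give $e_i\le C\delta_i$, where we may take $C>1$. Hence $e_{i+T}\le(1-1/C)e_i$ for a cyclic order. For a random order, \eqref{eq:rand} gives $\mathbb Ee_{i+1}\le(1-\pi/C)\mathbb Ee_i$.

The second bound gives $\|X^i-X^\star\|\le C\sqrt{\delta_i}$ without using \eqref{eq:value}. If $L$ is Lipschitz on $\mc L$ and the order is cyclic, it follows that
\begin{equation}
\label{eq:rec}
e_i^2\le C(e_i-e_{i+T}).
\end{equation}
Then $1/e_{i+T}\ge1/e_i+1/C$ as long as $e_{i+T}>0$, so $e_i=O(1/i)$.
\end{proof}

\begin{proposition}[Convergence to a single point]
\label{prop:kl}
Let Assumption~\ref{ass:rate} hold with a cyclic order and $\tau>0$. If $L$ is semialgebraic and (V2) or (V3) holds, then $\sum_i\|X^{i+1}-X^i\|<\infty$.
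\end{proposition}
\begin{proof}
See Appendix~\ref{app:kl}.
\end{proof}

\begin{proposition}[Convex problems]
\label{prop:cvx}
Let $J=0$, let $f$ and the $g_k$ be convex, and let $\nabla f$ be Lipschitz. If the network is fully connected, the order is cyclic and $\tau=0$, then $e_i=O(1/i)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cvx}.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Convergence, optimality and rates]
\label{thm:main}
Let $(X^i)$ be generated by \eqref{eq:local} for problem \eqref{eq:new} under Assumption~\ref{ass:basic}, with any choice of trees and local minimizers. For a random order, part~1 holds almost surely and the rates hold in expectation.
\begin{enumerate}
\item Suppose that the accumulation points are regular, which is always true for problem \eqref{eq:old}. Then $(X^i)$ converges to the set of stationary points in each of these cases:
\begin{enumerate}
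\item the order is random;
\item the order is cyclic, and $\tau>0$ or $L$ is strongly convex;
\item the order is cyclic, $\tau=0$, and Assumption~\ref{ass:wp} holds.
\end{enumerate}
\item Under Assumption~\ref{ass:rate}, $\min_{j\le i}\|P^j-X^j\|^2=O(1/i)$. In addition:
\begin{enumerate}
\item if $L$ is strongly convex and Lipschitz on $\mc L$, then $e_i=O(1/i)$;
\item if $L$ is strongly convex and one of (V1)--(V3) holds, then $e_i$ decreases geometrically;
\item if $L$ is semialgebraic, the order is cyclic, $\tau>0$, and (V2) or (V3) holds, then $(X^i)$ converges to a single stationary point.
\end{enumerate}
\item If $J=0$, $f$ and the $g_k$ are convex, and $\nabla f$ is Lipschitz, then cyclic updates with $\tau=0$ in a fully-connected network give $e_i=O(1/i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
A bounded sequence converges to the set of its accumulation points. Part~1 therefore follows from Propositions~\ref{prop:dec}, \ref{prop:check} and~\ref{prop:sub}. The first claim of part~2 follows from Proposition~\ref{prop:dec} and Lemma~\ref{lem:prox}. The other claims of part~2 follow from Propositions~\ref{prop:sc} and~\ref{prop:kl}, together with part~1. Part~3 is Proposition~\ref{prop:cvx}.
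\end{proof}

\begin{remark}[Comparison with earlier results]
For $J=0$, case~1(c) gives the theorem of \cite{source} without its constraint qualification. Case~1(a) gives the same conclusion from Assumption~\ref{ass:basic} alone. Part~2(b) proves the linear rate observed in \cite{source} for the sparse Wiener filter in a fully-connected network. When $\tau>0$ and the problem is smooth or separable, case~1(b) and the first claim of part~2 overlap with \cite{inexact}, which allows a wider class of local solvers.
\end{remark}

\begin{remark}[Node selection under coupled constraints]
By Proposition~\ref{prop:check}, the theorem applies to \eqref{eq:pca} in every network, and to \eqref{eq:lcmv} when $\mathbb E\,\mathbf y\mathbf y^\top\succ0$. With the unmodified solver and a random order, the iterates converge to the stationary set, and they do so linearly for \eqref{eq:lcmv}. With a cyclic order and any $\tau>0$, they converge to a single stationary point. Blocks may lose rank or vanish along the way.
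\end{remark}

\section{Sharpness of the Conditions and Rates}
\label{sec:sharp}

\subsection{Coupled Constraints}

In this subsection, the routing is fixed and the $g_k$ are finite and convex. We consider
\begin{equation}
\label{eq:test}
\min_X\ \tfrac12\|X-\bX\|^2-\ip FX+g(X)\quad\text{s.t. } HX=H\bX,
\end{equation}
where $H$ is a linear map with adjoint $H^*$. The point $\bX$ is optimal if and only if $F-H^*\lambda\in\partial g(\bX)$ for some $\lambda$. It is the unique solution of the local problem of node $q$ if
\begin{equation}
\label{eq:cert}
F-H^*\lambda-G\perp\mc S_q(\bX)\ \text{ for some }\lambda\text{ and }G\in\partial g(\bX).
\end{equation}
If \eqref{eq:cert} holds for every $q$, the algorithm never leaves $\bX$, whatever the order and the value of $\tau$.

\begin{proposition}[Necessity of (R1)]
\label{prop:R1}
Let $M_k>Q$ for all $k$. The following statements are equivalent.
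\begin{enumerate}
\item[(i)] For all $k$ and $U$, the set $U^\top\partial g_k(U)$ is a singleton. That is, $E\mapsto g_k(U(I+E))$ is differentiable at $0$.
\item[(ii)] (R1) holds at every point with $\mc W_k=\R^{Q\times Q}$.
\item[(iii)] For every strongly convex quadratic $f$ and every single constraint $\ip EX=b$, each fixed point $\bX$ with $\bX^\top E\ne0$ is optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Let $\Gamma_k(U)$ be the element of $U^\top\partial g_k(U)$. It is continuous, because $\partial g_k$ is locally bounded and has a closed graph. For $U'=U(I+E)$ with $E$ small, the subgradient inequality at $U'$ gives
\[
g_k(U')-g_k(U)\le\ip{(I+E)^{-\top}\Gamma_k(U')}{E}.
\]
(R1) follows from the uniform continuity of $\Gamma_k$ on compact sets.

(ii)$\Rightarrow$(iii). The point $\bX$ is regular by item~3 of Proposition~\ref{prop:check}. It is stationary by Lemma~\ref{lem:split}, and hence optimal by convexity.

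(iii)$\Rightarrow$(i). Suppose that (i) fails, say at node $1$ and $U=\bX_1$. Choose the other blocks of $\bX$ arbitrarily. There are $G,G'\in\partial g(\bX)$ that differ only in their first block and satisfy $\bX_1^\top(G_1-G_1')\ne0$. Since $M_k>Q$, there are non-zero $N_1,N_2$ with $\bX_k^\top N_k=0$. In \eqref{eq:test}, take $HX=\ip EX$ with
\[
E_1=G_1-G_1'+tN_1,\quad E_2=tN_2,\quad E_k=0\ \ (k>2).
\]
Then $\bX^\top E\ne0$. Let $F$ be $G$ with $E_2$ added to its second block.

For $q\ne2$, condition \eqref{eq:cert} holds with $\lambda=0$ and $G$, since the only non-zero block of the residual is $tN_2$. For $q=2$, it holds with $\lambda=1$ and $G'$, since the only non-zero block is $-tN_1$. So $\bX$ is a fixed point.

Optimality of $\bX$ would require $G_1-\lambda E_1\in\partial g_1(\bX_1)$ and $G_2+(1-\lambda)E_2\in\partial g_2(\bX_2)$. Both sets are bounded. For large $t$ this forces $|\lambda|<\frac12$ and $|1-\lambda|<\frac12$, which is impossible.
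\end{proof}

The entrywise $\ell_1$ norm violates (i) when $Q\ge2$, at any $U$ with a single non-zero entry. With this penalty, one linear network-wide constraint can stall the algorithm, whereas the group penalty of \eqref{eq:lcmv} satisfies (i).

\begin{proposition}[Necessity of (R2)]
Let $h=H$ be linear, and let $H$ map every $\mc S_q(\bX)$ onto $\R^J$, so that each local problem has independent constraints. If (R2) fails with $\mc W_k=\R^{Q\times Q}$, then for some $F$ the point $\bX$ is a non-optimal fixed point of \eqref{eq:test}.
\end{proposition}
\begin{proof}
Let $(\lambda^k)$ be a non-constant solution of \eqref{eq:agree}, and let $N$ have blocks $N_k=(H^*\lambda^k)_k$. Then \eqref{eq:agree} says that $N-H^*\lambda^q\perp\mc S_q(\bX)$ for all $q$. Hence $F=G+tN$, with $G\in\partial g(\bX)$, satisfies \eqref{eq:cert} at every node $q$, with $\lambda=t\lambda^q$.

If $N=H^*\lambda$ for some $\lambda$, then $H^*(\lambda-\lambda^q)\perp\mc S_q(\bX)$, and so $\lambda^q=\lambda$ for all $q$. This was excluded, so $N$ is not in the range of $H^*$. Since $\partial g(\bX)$ is bounded, $\bX$ is not optimal for large $t$.
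\end{proof}

\subsection{Round-Robin Updates in Multi-Hop Networks}

Consider a ring of five nodes, indexed modulo $5$, with $\tau=0$ and $q^i=i+1$. The shortest-path tree rooted at $q$ has the branches $\{q+1,q+2\}$ and $\{q+3,q+4\}$. Both nodes of a branch are multiplied by the same matrix. An update can therefore pass an error from node $q+1$ to node $q+2$, just before node $q+1$ gets the chance to remove it.

This can prevent convergence altogether. Take $Q=M_k=1$ and $L(x)=\sum_k\ell(x_k)$, with $\ell(x)=\max(x-1,2-2x)$. Suppose that $x_{q+1}=a\in\{2,\frac12\}$ and that all other entries equal $1$. For all $w$,
\begin{align*}
\ell(2w)+\ell(w)&\ge(2w-1)+(2-2w)=1,\\
\ell(w/2)+\ell(w)&\ge(2-w)+(w-1)=1.
\end{align*}
So $w=1/a$ is an optimal multiplier for the branch $\{q+1,q+2\}$. It leaves $x_{q+2}=1/a$ and all other entries equal to $1$. With this choice of minimizers, $L(x^i)=1$ for all $i$, while $L^\star=0$.

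Hence Assumption~\ref{ass:wp} cannot simply be deleted from case~1(c) of Theorem~\ref{thm:main}, and part~3 does not extend to multi-hop networks. Unlike Powell's cycling example for coordinate descent \cite{powell}, this problem is convex and separable.

Under strong convexity the local solutions are unique, and the error must shrink each time it is passed on. The next result shows that it can shrink as slowly as part~2(a) allows.

\begin{proposition}[The rate $1/i$ is attained]
There is an unconstrained problem \eqref{eq:old} on this ring, with $Q=M_k=3$ and a strongly convex quadratic $f$, and an initial point for which $e_i\ge1/(i+1)$ for all $i$.
\end{proposition}
\begin{proof}
Let $\mathbf a=(1,0,0)^\top$ and $\mathbf b_k=(1,k,k^2)^\top$ for $k=1,\dots,5$. Any three of the $\mathbf b_k$ are linearly independent, and $\mathbf b_k^\top\mathbf a=1$. Define the affine planes
\[
\mc F_k=\{I+\mathbf a(u\mathbf b_{k-1}+v\mathbf b_k)^\top\mid u,v\in\R\}.
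\]
Let $(u_k,v_k)$ be the coordinates of the orthogonal projection of $X_k$ onto $\mc F_k$, and let $d_k(X_k)=\dist(X_k,\mc F_k)$. Put
\begin{gather*}
c(u,v)=|u-v|+\tfrac16(u^2+v^2),\\
L(X)=\sum_k\big[c(u_k,v_k)+d_k(X_k)^2+\beta\,d_k(X_k)\big],
\end{gather*}
where $\beta>0$ is chosen below. This is a strongly convex quadratic plus a finite, convex and separable term. Its minimum is $L^\star=0$, attained when all $X_k=I$. Each local problem splits into one problem for the updating node and one for each branch.

\emph{Step 1: one branch, restricted to the planes.} Consider a branch $\{m,m+1\}$ with $X_{m+1}=I$ and
\[
X_m=U\triangleq I+\varepsilon\,\mathbf a\mathbf b_{m-1}^\top,\qquad0<\varepsilon\le1 .
\]
For every vector $\mathbf s$,
\begin{equation}
\label{eq:prod}
U(I+\mathbf a\mathbf s^\top)=I+\mathbf a\big(\varepsilon\mathbf b_{m-1}+(1+\varepsilon)\mathbf s\big)^\top .
\end{equation}
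The matrix $U$ is invertible, and $U\mc F_m=\mc F_m$. A multiplier $S$ therefore keeps both blocks $US$ and $S$ in their planes if and only if
\[
S\in\mc F_m\cap\mc F_{m+1}=\{I+t\,\mathbf a\mathbf b_m^\top\mid t\in\R\}.
\]
By \eqref{eq:prod}, the cost of the branch on this line is
\[
\phi(t)=c(\varepsilon,(1+\varepsilon)t)+c(t,0).
\]
At $t^\star=\varepsilon/(1+\varepsilon)$, the right derivative of $\phi$ is positive. The left derivative equals
\[
-\varepsilon+\frac\varepsilon3\Big(1+\varepsilon+\frac1{1+\varepsilon}\Big)\le-\frac\varepsilon6<0 .
\]
Thus $S^\star=I+t^\star\mathbf a\mathbf b_m^\top$ is optimal on the line.

\emph{Step 2: the penalty is exact.} The branch cost without the terms in $\beta$ is Lipschitz on the unit ball around $S^\star$, uniformly in $\varepsilon$. We have $d_m(S)\le\|U^{-1}\|\,d_m(US)$, and $\|U^{-1}\|$ is bounded uniformly in $\varepsilon$. Since $\mc F_m$ and $\mc F_{m+1}$ are intersecting affine spaces,
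\[
\dist(S,\mc F_m\cap\mc F_{m+1})\le C\big(d_m(US)+d_{m+1}(S)\big).
\]
We can therefore fix $\beta$, independently of $\varepsilon$ and $m$, such that projecting any $S$ in this ball onto the line does not increase the branch cost. Then $S^\star$ is a local minimizer. By strict convexity, it is the unique minimizer over $\R^{3\times3}$.

\emph{Step 3: the trajectory.} Start with node $2$ at the point of $\mc F_2$ with coordinates $(1,0)$, and with all other blocks equal to $I$. We claim that at iteration $i$, with $q=i+1$, node $q+1$ lies in its plane with coordinates $(\varepsilon_i,0)$, where $\varepsilon_i=1/(i+1)$, and that nodes $q+2$, $q+3$ and $q+4$ are at $I$.

This holds for $i=0$. If it holds at iteration $i$, the update sets $X_q=I$ and leaves the branch $\{q+3,q+4\}$ unchanged. By Steps~1 and~2, it moves node $q+2$ to the coordinates $(\varepsilon_i/(1+\varepsilon_i),0)=(\varepsilon_{i+1},0)$. This is the claim at iteration $i+1$. Hence $e_i\ge c(\varepsilon_i,0)\ge1/(i+1)$.
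\end{proof}

This problem meets the hypotheses of \cite{source} and of part~2(a) of Theorem~\ref{thm:main}, so $e_i=\Theta(1/i)$. Plain block coordinate descent would solve it in five steps. The slowdown is caused by the additional freedom that NS-DASF gives the updating node, and by part~2(b) it disappears when the order is random.

\section{Discussion}
\label{sec:disc}

NS-DASF needs no qualification on per-node constraints. It also handles network-wide constraints when the regularizer is smooth under mixing of the outputs and the local multipliers are forced to agree. In multi-hop networks, a random updating order has provable advantages over round-robin updates: it removes the well-posedness assumptions, and it improves the worst-case rate on strongly convex problems from $1/i$ to linear.

Like \cite{source}, we assume exact statistics and globally solved local problems. We do not treat deterministic orders with unbounded gaps between the updates of a node. The constants in our rates come from compactness and are not explicit. Finding their dependence on the topology, and extending Lemma~\ref{lem:split} to the inexact solvers of \cite{inexact} and to estimated statistics, are left open.

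\appendices

\section{Proof of Proposition~\ref{prop:check}}
\label{app:check}

1) Take $\mc W_k=\{0\}$ and $\Gamma_k=0$. Condition (R2) is vacuous.

2) Condition (R1) is preserved by sums. For a function of the column space, take $\Gamma_k=0$, since $I+E$ is invertible for small $E$. For $S=A^\top U\ne0$, concavity of the square root gives
\[
\|S(I+E)\|\le\|S\|+\Big\langle\frac{S^\top S}{\|S\|},E\Big\rangle+\frac12\|S\|\,\|E\|^2 .
\]
Extend the map $S\mapsto S^\top S/\|S\|$ by $0$ at $S=0$, where the inequality is trivial. This map is positively homogeneous of degree one and smooth away from $0$, so it is Lipschitz.

For the $\ell_1$ norm and a small diagonal $E$, we have $\|U(I+E)\|_1=\|U\|_1+\ip{\Gamma(U)}E$. Here $\Gamma(U)$ is the diagonal matrix of the $\ell_1$ norms of the columns of $U$, which is Lipschitz in $U$.

3) Let $a_k(\lambda)$ be the orthogonal projection of $\sum_j\lambda_j\bX_k^\top\nabla_kh_j(\bX)$ onto $\mc W_k$. In the first case, summing \eqref{eq:agree} over the branches of $q$ gives $\sum_ka_k(\lambda^q)=\sum_ka_k(\lambda^k)$. The right side does not depend on $q$. The map $\sum_ka_k$ is the adjoint of a surjective map, so it is injective, and all $\lambda^q$ agree.

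In a fully-connected network, \eqref{eq:agree} gives $a_k(\lambda^q)=a_k(\lambda^k)$ for all $k$ and $q$. Hence $\lambda^q-\lambda^{q'}$ lies in the kernel of $\mc A_{\bX}^*=(a_k)_k$, which is trivial.

4) Use items 2 and 3. At a feasible point, the map in item~3 is $E\mapsto E+E^\top$ for \eqref{eq:pca}, where $h$ takes values in the symmetric matrices. For \eqref{eq:lcmv}, it is $E\mapsto E^\top\Theta$. Both maps are surjective. \hfill$\square$

\section{Proof of Lemma~\ref{lem:repair}}
\label{app:repair}

Both claims are trivial if $J=0$.

1) Let $\mc Z$ be the space of tuples $(W^q)_q$ with $W^q\in\mc W^q$ and $\sum_qW^q=0$. Let $\mc U$ be the space of tuples in $(\R^J)^K$ that sum to zero. The linear map $(W^q)_q\mapsto(\mc A_XW^q)_q$ sends $\mc Z$ into $\mc U$ and depends continuously on $X$. It suffices to show that it is onto at $X=\bX$, because it then has uniformly bounded right inverses near $\bX$.

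Let $(\lambda^q)_q\in\mc U$ be orthogonal to its range. Fix $q$, a branch $\mc B\in\mc P_q$ and $E\in\bigcap_{k\in\mc B}\mc W_k$. Set $W^q_k=E$ and $W^k_k=-E$ for $k\in\mc B$, and set all other components to zero. This tuple lies in $\mc Z$, so
\[
\sum_{k\in\mc B}\ip{\lambda^q-\lambda^k}{H_k(\bX)[\bX_kE]}=0 .
\]
These are the equations \eqref{eq:agree}. By (R2), the $\lambda^q$ are equal. Since they sum to zero, they vanish.

2) By part 1 and $K\ge2$, the map $\mc A_{\bX}$ sends $\mc W^q$ onto $\R^J$. Let $N:\R^J\to\mc W^q$ be a linear right inverse. The map
\[
(U,W,v)\mapsto\big(U,\,W,\,h(U\cdot(W+Nv))\big)
\]
is continuously differentiable, and its derivative at $(\bX,0,0)$ is invertible. It therefore has a Lipschitz local inverse. This inverse sends $(U,W,h(U\cdot W))$ to $(U,W,0)$. It thus sends $(U,W,z)$ to some $(U,W,v)$ with $\|v\|\le C\|h(U\cdot W)-z\|$. Take $W'=W+Nv$. \hfill$\square$

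\section{Proof of Proposition~\ref{prop:kl}}
\label{app:kl}

Let $\bar L=\lim_iL(X^i)$ and $\bar e_i=L(X^i)-\bar L$. Let $\Omega$ be the compact set of accumulation points, which are stationary by Proposition~\ref{prop:sub}. For $\bX\in\Omega$, \eqref{eq:value} and the definition of $P^i$ give
\[
L(X^i)\le L(\bX)+\kappa\|\bX-X^i\|^2+C\delta_i .
\]
Together with lower semicontinuity, this shows that $L=\bar L$ on $\Omega$.

A proper lower semicontinuous semialgebraic function satisfies the {\L}ojasiewicz inequality near each of its stationary points \cite[Sec.~4.3]{abrs}. A finite cover of $\Omega$, as in \cite[Lemma~6]{bst}, then gives $c,\epsilon>0$ and $\theta\in[\frac12,1)$ such that
\[
\|G\|\ge c\,(L(P)-\bar L)^\theta
\]
whenever $G\in\hat\partial L(P)$, $\dist(P,\Omega)<\epsilon$ and $\bar L<L(P)<\bar L+\epsilon$.

For large $i$, either $L(P^i)\le\bar L$, or this inequality applies to $P^i$ and $G^i$. In both cases, \eqref{eq:G} gives $L(P^i)-\bar L\le C\delta_i^{1/(2\theta)}$. By \eqref{eq:value} and $\delta_i\to0$, we get $\bar e_i^{\,\theta}\le C\sqrt{\delta_i}$. If $\bar e_i=0$, the sequence is constant from $i$ onwards, by \eqref{eq:dec}. Otherwise, concavity of $t\mapsto t^{1-\theta}$ gives
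\[
\sqrt{\delta_i}\le C\,\frac{\bar e_i-\bar e_{i+T}}{\bar e_i^{\,\theta}}\le\frac{C}{1-\theta}\big(\bar e_i^{\,1-\theta}-\bar e_{i+T}^{\,1-\theta}\big).
\]
The right side is summable, and $\|X^{i+1}-X^i\|\le s_i\le C\sqrt{\delta_i}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:cvx}}
\label{app:cvx}

Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$, and let $X^\star$ minimize $L$. Optimality of $X^{j+1}$ gives, for all $U\in\mc S_{q^j}(X^j)$,
\begin{equation}
\label{eq:vi}
g(U)-g(X^{j+1})+\ip{\nabla f(X^{j+1})}{U-X^{j+1}}\ge0 .
\end{equation}
Since $f$ is convex with a Lipschitz gradient,
\[
f(U)\ge f(X)+\ip{\nabla f(X)}{U-X}+\tfrac1{2\Lambda}\|\nabla f(U)-\nabla f(X)\|^2 .
\]
Taking $U=X^j$ and $X=X^{j+1}$ in these two inequalities yields
\[
\|\nabla f(X^{j+1})-\nabla f(X^j)\|^2\le2\Lambda(e_j-e_{j+1}).
\]
Define $X^{(q)}$ and $\hX$ as in the proof of Lemma~\ref{lem:window}, and put $F=\nabla f(X^{i+1})$. The last bound shows that $\|\nabla f(X^{(q)})-F\|\le C\sqrt{\delta_i}$ for all $q$.

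The network is fully connected, so \eqref{eq:Pi} gives $\hX\in\mc S_{q^i}(X^i)$. Convexity of $f$ and \eqref{eq:vi} with $U=\hX$ then imply
\[
e_{i+1}\le g(\hX)-g(X^\star)+\ip F{\hX-X^\star}.
\]
Starting from $X^{(q)}$, node $q$ may move its own block a fraction $t\in[0,1]$ of the way to $X^\star_q$. Since $\mc L$ is bounded,
\begin{multline*}
\Delta_q(X^{(q)})\ge t\big[g_q(\hX_q)-g_q(X^\star_q)\\
+\ip{\nabla_qf(X^{(q)})}{\hX_q-X^\star_q}\big]-Ct^2 .
\end{multline*}
Summing over $q$ gives $\delta_i\ge t(e_{i+1}-C\sqrt{\delta_i})-Ct^2$. Choose $t=\sqrt{\delta_i/e_0}$, or let $t\downarrow0$ if $\delta_i=0$. We obtain $e_i\le e_{i+1}+\delta_i\le C\sqrt{\delta_i}$. This is \eqref{eq:rec}, which implies $e_i=O(1/i)$. \hfill$\square$

\end{document}
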